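# A Short Proof of the Parametric Correlation Formulas for Ballistic Cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main formulas of Macêdo's Brownian motion model for transmission eigenvalues. The hard-edge two-point function, for $\beta=2$ and $\alpha>-1$, is obtained by expanding one determinant and taking the limit of one power series. The correlator of a linear statistic, and its power spectrum at nonzero frequency, are obtained for all $\beta>0$ and $\alpha>-2/\beta$, in the limit where the level density and the width of the spectrum both diverge, at any relative rate. The test function must be continuously differentiable and satisfy a summability condition, which holds for every $C^1$ function of the transmission eigenvalue. The proof uses a variance bound that holds at every $N$, and shows that the dynamics simply translates the argument of the characteristic polynomial. The Lorentzian-squared conductance correlator is a special case.

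## I. INTRODUCTION

Random matrix theory describes the response of a chaotic spectrum to an external parameter by letting the levels perform Dyson's Brownian motion [1], with the squared perturbation playing the role of time. Beenakker and Rejaei [2] used this picture in the bulk of the spectrum. The transmission eigenvalues of an open cavity require a hard edge, and Macêdo [3] proposed a Brownian motion on the Laguerre ensemble for them. He obtained two main results: an exact two-point function at the hard edge, and a hydrodynamic formula for the correlator and power spectrum of a linear statistic.

The first result was derived in Ref. [3] by mapping the model onto free fermions and using Wick's theorem and Laguerre asymptotics. The case $\alpha=0$ has also been treated by supersymmetry [4]. Later work [5,6] starts from the transition density and passes through the Eynard–Mehta theorem, which yields all multi-time correlations.

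The second result was derived formally. The nonlinear term of a hydrodynamic equation was discarded, and the equal-time covariance was imported from Beenakker's functional-derivative method [7]. Eriksen and Chen [8] treated a different hard-edge dynamics in the same way. Rigorous results of this type are known for Dyson's model on the global scale [9,10]. On smaller scales, proofs for general $\beta$ usually rest on rigidity estimates or local laws [11–13]. We have not found a proof of Macêdo's formula in the generality given here.

In this paper we prove both results directly. For the first ($\beta=2$, $\alpha>-1$), we write a linear statistic as an explicit sum of orthonormal eigenfunctions of the generator. These are the particle–hole states implicit in Ref. [3]. What is saved is the machinery: no Hamiltonian, field operators, transition density or quoted asymptotics are needed.

The larger simplification concerns the second result, which we prove for $\beta>0$, $\alpha>-2/\beta$ and the admissible test functions of section IV, as the density and the spectral width diverge. Convexity shows that $n$ levels within a factor of two of each other give each of them a stiffness of order $n$. This cancels their number in the variance, whatever the configuration. Given that bound, a single identity yields the mean density, the equal-time covariance and the relaxation. No rigidity estimate, integral equation or stochastic calculus is used.

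The main outside tool is the Brascamp–Lieb inequality [14]. Several ideas have precedents. Convexity of the logarithmic interaction was exploited in Ref. [15], and Ref. [16] is a recent application of Brascamp–Lieb to Riesz gases. Our identity is a loop equation in the sense of Johansson [17]. Computing a variance by approximately inverting the generator is the method of Ref. [18], and following Stieltjes transforms along characteristics is the method of Refs. [10,13].

Section II defines the model. The hard-edge formula, Eq. (10), is proved in section III. Section IV contains the variance bound, and section V the correlator and power spectrum, Eqs. (22) and (23). Section VI is a summary.

## II. THE BROWNIAN MOTION MODEL

Write the $N$ transmission eigenvalues as $T_i=1/(1+\nu_i^2)$, with $\nu_i>0$. The model of Ref. [3] is

$$
\gamma\frac{\partial W}{\partial\tau}=\sum_i\frac{\partial}{\partial\nu_i}\Big(W\frac{\partial\Phi}{\partial\nu_i}+\frac1\beta\frac{\partial W}{\partial\nu_i}\Big),\qquad
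\Phi=\sum_i\Big[\frac c2\nu_i^2-\Big(\alpha+\frac1\beta\Big)\ln\nu_i\Big]-\sum_{i<j}\ln|\nu_i^2-\nu_j^2|, \tag{1}
$$

with no flux through the boundary. The time is $\tau=\delta u^2$, where $\delta u$ is the strength of the perturbation. We take $\beta,c,\gamma>0$ and $\alpha>-2/\beta$, which is the range where the equilibrium is normalizable. Cavities correspond to $\alpha=0$ and $\beta=1,2,4$. As in Ref. [3], the density parameter $\rho_0$ is defined by

$$
\kappa\equiv\pi\rho_0=2\sqrt{Nc}.
$$

In the variables $\lambda_i=\nu_i^2$ the equilibrium density is proportional to

$$
\prod_i\lambda_i^{\beta\alpha/2}e^{-\beta c\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta. \tag{2}
$$

We write $\langle\cdot\rangle$, $\mathrm{cov}$ and $\sigma$ for the equilibrium mean, covariance and standard deviation. Observables evolve with the generator $L/\gamma$, where $\partial_i=\partial/\partial\lambda_i$ and

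$$
L=\sum_i\Big[\frac4\beta\lambda_i\partial_i^2+\Big(\frac4\beta+2\alpha-2c\lambda_i\Big)\partial_i\Big]+4\sum_{i<j}\frac{\lambda_i\partial_i-\lambda_j\partial_j}{\lambda_i-\lambda_j}. \tag{3}
$$

For smooth symmetric functions on $[0,\infty)^N$ with polynomially bounded derivatives, integration by parts gives

$$
\langle f\,Lh\rangle=-\frac4\beta\Big\langle\sum_i\lambda_i\,\partial_if\,\partial_ih\Big\rangle. \tag{4}
$$

The operator $L$ maps symmetric polynomials to symmetric polynomials without raising the degree. These are dense among the symmetric functions in $L^2$, because (2) has exponential tails. So $L$ has an orthonormal basis of polynomial eigenfunctions, with negative eigenvalues except for the constant. This defines $e^{\tau L/\gamma}$, which does not increase $\sigma$. Testing (4) against the basis shows that the smooth functions above lie in the domain of $L$.

For linear statistics $A=\sum_ia(\nu_i)$ and $B=\sum_ib(\nu_i)$, the object of study is

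$$
F_{ab}(\delta u)=\mathrm{cov}\big(e^{\tau L/\gamma}A,\,B\big)=\iint a(\nu)\,b(\nu')\,S_N(\nu,\nu',\delta u)\,d\nu\,d\nu'. \tag{5}
$$

The second equality defines the two-point function $S_N$.

## III. EXACT CORRELATIONS AT THE HARD EDGE

In this section $\beta=2$ and $\alpha>-1$.

### A. Expanding a linear statistic

The orthonormal polynomials for the weight $w(\lambda)=\lambda^\alpha e^{-c\lambda}$ are the Laguerre polynomials

$$
P_p(\lambda)=\Big(\frac{c^{1+\alpha}\,\Gamma(p+1+\alpha)}{p!}\Big)^{1/2}\sum_{j=0}^p\binom pj\frac{(-c\lambda)^j}{\Gamma(j+1+\alpha)}. \tag{6}
$$

They are complete in $L^2(w)$ and satisfy $\ell P_p=-cpP_p$, where $\ell=\lambda\partial^2+(\alpha+1-c\lambda)\partial$.

Let $\Delta=\det[P_q(\lambda_i)]$, with columns $q=0,\dots,N-1$. This is a multiple of the Vandermonde determinant, so the equilibrium density is $\Delta^2\prod_iw(\lambda_i)/N!$. For $q<N\le p$, let $\Delta_{pq}$ be the same determinant with the column $P_q$ replaced by $P_p$. The ratios $\Psi_{pq}=\Delta_{pq}/\Delta$ are symmetric polynomials. By the orthonormality of the $P_p$, they are orthonormal in equilibrium and have mean zero.

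Since $\partial_i\Delta/\Delta=\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$, the product rule gives

$$
\sum_i\ell_i(\Delta f)=f\sum_i\ell_i\Delta+\tfrac12\Delta\,Lf .
$$

On a determinant of Laguerre polynomials, $\sum_i\ell_i$ acts as $-c$ times the sum of their degrees. Hence $L\Psi_{pq}=-2c(p-q)\Psi_{pq}$.

Let $a$ be bounded and measurable. The product $A\Delta$ is the sum over $q$ of the determinants in which column $q$ is multiplied by $a$. Expand that column in $L^2(w)$ as $\sum_pa_{pq}P_p$, where

$$
a_{pq}=\int_0^\infty a\,\phi_p\phi_q\,d\nu,\qquad \phi_p(\nu)=\sqrt{2\nu\,w(\nu^2)}\,P_p(\nu^2).
$$

Determinants with a repeated column vanish, which leaves

$$
A=\sum_{q<N}a_{qq}+\sum_{q<N\le p}a_{pq}\Psi_{pq}. \tag{7}
$$

Therefore $F_{ab}=\sum_{q<N\le p}a_{pq}b_{pq}\,e^{-2c(p-q)\tau/\gamma}$. For $\tau>0$ this says that

$$
S_N=\Big[\sum_{q<N}\phi_q(\nu)\phi_q(\nu')e^{2cq\tau/\gamma}\Big]\Big[\sum_{p\ge N}\phi_p(\nu)\phi_p(\nu')e^{-2cp\tau/\gamma}\Big]. \tag{8}
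$$

The estimate below shows that the series converges locally uniformly.

Put $K_N(\nu,\nu')=\sum_{q<N}\phi_q(\nu)\phi_q(\nu')$. By (7) the mean density is $K_N(\nu,\nu)$. At $\tau=0$, Parseval's identity gives $S_N=\delta(\nu-\nu')K_N(\nu,\nu)-K_N(\nu,\nu')^2$.

### B. Passing to the limit

Let $N\to\infty$ with $\kappa$ and $\tau/\gamma$ fixed, so that $c=\kappa^2/4N$. Keep $\nu,\nu'$ in a compact subset of $(0,\infty)$. Set $p=\lfloor Ns^2\rfloor$ for $s>0$. Each sum over $p$ is then exactly an integral with respect to $2Ns\,ds$.

The quantity $\binom pjc^j$ tends to $(\kappa s/2)^{2j}/j!$ and is bounded by it. Moreover $\Gamma(p+1+\alpha)/p!$ is asymptotic to $(p+1)^\alpha$ and bounded by a multiple of it, while $\kappa^2s^2/4\le c(p+1)\le\kappa^2(s^2+1)/4$. Taking the limit term by term in (6), we get

$$
\frac{\phi_p(\nu)}{\sqrt{2c\nu}}\longrightarrow\sum_{j\ge0}\frac{(-1)^j(\kappa s\nu/2)^{2j+\alpha}}{j!\,\Gamma(j+1+\alpha)}=J_\alpha(\kappa s\nu),\qquad
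\frac{|\phi_p(\nu)|}{\sqrt{2c\nu}}\le C(1+s^\alpha)e^{Cs}, \tag{9}
$$

uniformly in $\nu$, with $C$ independent of $N$ and $s$.

Dominated convergence now applies to both factors of (8). Near $s=0$, the function $s^{1+2\alpha}$ is integrable. At infinity, $e^{-2cp\tau/\gamma}\le Ce^{-\kappa^2s^2\tau/2\gamma}$. Since $2c\cdot2N=\kappa^2$, we have proved the first result.

**Theorem 1.** *Let $\beta=2$, $\alpha>-1$ and $\delta u\ne0$. As $N\to\infty$ with $\rho_0$ and $\gamma$ fixed, $S_N(\nu,\nu',\delta u)$ converges, locally uniformly in $\nu,\nu'>0$, to*

$$
\begin{aligned}
S=\pi^4\rho_0^4\,\nu\nu'\int_0^1\!ds\int_1^\infty\!ds'\;ss'\,&J_\alpha(\pi\rho_0\nu s)J_\alpha(\pi\rho_0\nu's)J_\alpha(\pi\rho_0\nu s')J_\alpha(\pi\rho_0\nu's')\\
&\times\exp\Big(\frac{\pi^2\rho_0^2\,\delta u^2}{2\gamma}(s^2-s'^2)\Big).
\end{aligned} \tag{10}
$$

*The kernel $K_N$, which gives the mean density and the case $\delta u=0$, converges in the same sense to $\pi^2\rho_0^2\sqrt{\nu\nu'}\int_0^1sJ_\alpha(\pi\rho_0\nu s)J_\alpha(\pi\rho_0\nu's)\,ds$.*

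In particular $S/\rho_0^2$ depends only on $\alpha$, $\rho_0\nu$, $\rho_0\nu'$ and $\rho_0^2\delta u^2/\gamma$. This is the universality found in Ref. [3].

## IV. A UNIFORM BOUND ON FLUCTUATIONS

We return to arbitrary $\beta>0$ and $\alpha>-2/\beta$. Divide the half-line into octaves $I_m=[2^m,2^{m+1})$, $m\in\mathbb Z$. Call $a\in C^1(0,\infty)$ *admissible* if

$$
\|a\|\equiv\sum_m\,\sup_{\nu\in I_m}|\nu a'(\nu)|<\infty .
$$

Then $\int|a'|\le\|a\|$, so $a$ is bounded and has a limit at infinity. We subtract a constant to make this limit zero.

If $a=f(T)$ with $T=1/(1+\nu^2)$, then $\nu a'=-2T(1-T)f'(T)$. Thus every $f\in C^1[0,1]$ gives an admissible function, including the conductance and the shot noise.

We shall show that, for every admissible $a$ and every $h\in C^1(\mathbb R)$,

$$
\sigma\big(h(A)\big)\le C\,\|a\|\,\big\langle h'(A)^2\big\rangle^{1/2},\qquad\text{and in particular}\qquad\sigma(A)\le C\|a\|, \tag{11}
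$$

where $C$ depends only on $\alpha$ and $\beta$.

The Brascamp–Lieb inequality [14] is the following statement. Let $e^{-V}$ be a probability density on an open convex subset of $\mathbb R^N$, with $V\in C^2$ having positive definite Hessian. Then every bounded $C^1$ function $f$ satisfies

$$
\sigma(f)^2\le\big\langle\nabla f\cdot(\nabla^2V)^{-1}\nabla f\big\rangle=\big\langle\max\dot f^{\,2}/\ddot V\big\rangle .
$$

Here dots are derivatives along a straight line through the given point, and the maximum is over directions.

Fix $0<\theta\le\frac12$ small enough that $\chi\equiv(1+\beta\alpha/2)/\theta-1>0$. Use the coordinates $x_i=\lambda_i^\theta$ on the convex cone $0<x_1<\dots<x_N$. From (2),

$$
V=-\chi\sum_i\ln x_i+\frac{\beta c}2\sum_i\lambda_i-\beta\sum_{i<j}\ln|\lambda_i-\lambda_j|+\text{const}.
$$

Along the line with velocity $\dot x_i=\theta\xi_ix_i$ we have $\dot\lambda_i=\lambda_i\xi_i$ and $\ddot\lambda_i=(1-\theta)\lambda_i\xi_i^2$. The first term of $V$ contributes $\chi\theta^2\sum_i\xi_i^2$ to $\ddot V$, and the second contributes a nonnegative amount. For a pair $i<j$ put

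$$
X=\frac{\lambda_i\xi_i-\lambda_j\xi_j}{\lambda_i-\lambda_j},\qquad Y=\frac{\xi_i-\xi_j}{\lambda_i-\lambda_j}.
$$

The second derivative of $-\ln|\lambda_i-\lambda_j|$ is a sum of squares:

$$
X^2-(1-\theta)\frac{\lambda_i\xi_i^2-\lambda_j\xi_j^2}{\lambda_i-\lambda_j}=\theta X^2+(1-\theta)\lambda_i\lambda_jY^2. \tag{12}
$$

Suppose that $\nu_i$ and $\nu_j$ lie in the same octave, so that $\frac14\le\lambda_i/\lambda_j\le4$. Since $\xi_i=X-\lambda_jY$ and $\xi_j=X-\lambda_iY$, the Cauchy–Schwarz inequality bounds both $\xi_i^2$ and $\xi_j^2$ by $5(X^2+\lambda_i\lambda_jY^2)$. So (12) is at least $\theta(\xi_i^2+\xi_j^2)/10$. Let $n_i\ge1$ be the number of levels in the octave containing $\nu_i$. Summing over pairs gives

$$
\ddot V\ge C^{-1}\sum_in_i\xi_i^2 .
$$

For $f=h(A)$ we have $\dot f=\frac12h'(A)\sum_i\xi_i\nu_ia'(\nu_i)$. By Cauchy–Schwarz again,

$$
\frac{\dot f^{\,2}}{\ddot V}\le C\,h'(A)^2\sum_i\frac{(\nu_ia'(\nu_i))^2}{n_i}\le C\,h'(A)^2\sum_m\sup_{I_m}|\nu a'|^2\le C\,h'(A)^2\|a\|^2 .
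$$

This proves (11).

## V. THE CORRELATOR AND ITS POWER SPECTRUM

The hydrodynamic calculation of Ref. [3] treats the level density as large and constant. This corresponds to $\rho_0\to\infty$ and $N/c\to\infty$, since the spectrum has width $2\sqrt{N/c}$. Equivalently,

$$
\eta\equiv(1+c)/\kappa\to0 .
$$

We consider any sequence of parameters with this property, with $\alpha$ and $\beta$ fixed, and may assume $\kappa\ge1$. We also keep $\rho_0/\gamma$ fixed, which is a choice of unit for $\delta u$. With

$$
t=\pi\rho_0\,\delta u^2/\gamma,
$$

the evolution operator in (5) is $e^{tL/\kappa}$. Constants may now depend on $\alpha$, $\beta$, $t$ and on a compact subset of $(0,\infty)$ containing the variables $x,y,z$ below. They never depend on $N$ or $c$.

### A. Linearization

Put $w_i=1/(y^2+\lambda_i)$ and

$$
U_y=\sum_i\ln(y^2+\lambda_i),\qquad G_y=\frac{\partial U_y}{\partial y}=2y\sum_iw_i .
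$$

We have $\partial_iU_y=w_i$ and $\lambda_iw_i=1-y^2w_i$. The interaction term of (3) therefore turns $U_y$ into $4y^2\sum_{i<j}w_iw_j=\frac12G_y^2-2y^2\sum_iw_i^2$. Adding the one-body terms gives the exact identity

$$
LU_y=\tfrac12(G_y^2-\kappa^2)+cy\,G_y+R_y,\qquad R_y=\sum_i\Big[2\alpha w_i+\Big(\frac4\beta-2\Big)y^2w_i^2\Big]. \tag{13}
$$

Clearly $|R_y|\le CG_y$. By (11), $\sigma(G_y)\le C$ and $\sigma(R_y)\le C$.

Average (13), using $\langle LU_y\rangle=0$. This gives $|\langle G_y\rangle^2-\kappa^2|\le C+C(1+c)\langle G_y\rangle$. Dividing by $\langle G_y\rangle+\kappa$, we obtain

$$
|\langle G_y\rangle-\kappa|\le C(1+c)=C\kappa\eta. \tag{14}
$$

Next write $\frac12(G_y^2-\kappa^2)=\kappa(G_y-\kappa)+\frac12(G_y-\kappa)^2$. By (11) and (14), the quadratic term satisfies

$$
\sigma\big((G_y-\kappa)^2\big)\le C\big\langle(G_y-\kappa)^2\big\rangle^{1/2}\le C(1+c).
$$

The last two terms of (13) also have standard deviation at most $C(1+c)$. Hence

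$$
\sigma\big(\kappa^{-1}LU_y-G_y\big)\le C\eta. \tag{15}
$$

Up to a constant and a small error, $L/\kappa$ thus acts on $U_y$ as $\partial/\partial y$.

### B. The correlator

We use (15) twice. First, differentiating $e^{sL/\kappa}U_{y+t-s}$ with respect to $s$ gives

$$
e^{tL/\kappa}U_y-U_{y+t}=\int_0^te^{sL/\kappa}\big(\kappa^{-1}LU_{y+t-s}-G_{y+t-s}\big)\,ds .
$$

Since the semigroup does not increase $\sigma$,

$$
\sigma\big(e^{tL/\kappa}U_y-U_{y+t}\big)\le C\eta. \tag{16}
$$

Second, (15) determines the equal-time covariance. By (4), partial fractions and (14), for $x\ne z$,

$$
\frac{\langle U_z\,LU_x\rangle}{\kappa}=-\frac{2}{\beta\kappa}\,\frac{x\langle G_x\rangle-z\langle G_z\rangle}{x^2-z^2}\longrightarrow-\frac2\beta\,\frac1{x+z}. \tag{17}
$$

For $y>1$ let $a_y(\nu)=\ln[(y^2+\nu^2)/(1+\nu^2)]$. This function is admissible, and its linear statistic is $U_y-U_1$. Take $B=U_z-U_1$ with $z>1$, so that $\sigma(B)\le C$. By (15) and (17), for $x\ne1,z$,

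$$
\mathrm{cov}(G_x,B)\longrightarrow\frac2\beta\Big(\frac1{x+1}-\frac1{x+z}\Big). \tag{18}
$$

The left side is bounded, by (11). According to (16), $e^{tL/\kappa}(U_y-U_1)$ may be replaced in the limit by $\int_1^yG_{x+t}\,dx$. Bounded convergence then gives

$$
F_{a_ya_z}\longrightarrow\frac2\beta\int_1^y\Big(\frac1{x+t+1}-\frac1{x+t+z}\Big)dx. \tag{19}
$$

For admissible $a$ and $k>0$ define the cosine transform

$$
\tilde a(k)=\int_0^\infty a(\nu)\cos k\nu\,d\nu=-\frac1k\int_0^\infty a'(\nu)\sin k\nu\,d\nu,
$$

the first integral being improper. The transform of $2x/(x^2+\nu^2)$ is $\pi e^{-kx}$. Hence $\tilde a_y=\pi\int_1^ye^{-kx}dx$ and $k\tilde a_z=\pi(e^{-k}-e^{-kz})$. The right side of (19) is therefore $Q_t(a_y,a_z)$, where

$$
Q_t(a,b)=\frac2{\beta\pi^2}\int_0^\infty k\,e^{-kt}\,\tilde a(k)\,\tilde b(k)\,dk. \tag{20}
$$

It remains to pass from the $a_y$ to all admissible functions. With $r=1-y^2<0$,

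$$
\nu a_y'(\nu)=2r\,\frac{T(1-T)}{1-rT}. \tag{21}
$$

The functions $(1-rT)^{-1}$ span a dense subspace of $C[0,1]$, because a measure that annihilates them has all moments zero. Also $\sum_m\sup_{I_m}T(1-T)<\infty$. So the span of the $a_y$ approximates, in the norm $\|\cdot\|$, every $a$ whose derivative has compact support in $(0,\infty)$. Truncating the series that defines $\|a\|$ shows that these are dense among the admissible functions.

By (11), $|F_{ab}|\le C\|a\|\,\|b\|$ for all $N$ and $c$. In the limit this gives $Q_0(a,a)\le C\|a\|^2$ on the span of the $a_y$. Since $|k\tilde a(k)|\le\|a\|$, Fatou's lemma extends the last bound to all admissible $a$, and then $|Q_t(a,b)|\le C\|a\|\,\|b\|$. Both forms are thus uniformly continuous in the norm, and $F_{ab}\to Q_t(a,b)$ for all admissible $a$ and $b$.

### C. The power spectrum and the conductance

The power spectrum of $A$ is $C_A(\omega)=\int_{-\infty}^\infty e^{i\omega v}F_{aa}(v)\,dv$. The eigenfunction expansion of $L$ gives $F_{aa}=\int e^{-kt}\,d\mu(k)$, where $\mu$ is a finite positive measure on $(0,\infty)$. A Gaussian integration yields

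$$
C_A(\omega)=\int\Big(\frac{\gamma}{\rho_0k}\Big)^{1/2}\exp\Big(-\frac{\gamma\omega^2}{4\pi\rho_0k}\Big)\,d\mu(k).
$$

We have shown that the Laplace transform of $\mu$ converges for every $t\ge0$. Hence $\mu$ converges weakly to $(2/\beta\pi^2)\,k\,\tilde a(k)^2\,dk$. For $\omega\ne0$ the integrand is bounded and continuous on $[0,\infty)$. This completes the proof of the second result.

**Theorem 2.** *Fix $\beta>0$, $\alpha>-2/\beta$ and admissible functions $a,b$. Let $\rho_0\to\infty$ and $N/c\to\infty$, with $\rho_0/\gamma$ fixed. Then for every $\delta u$,*

$$
F_{ab}(\delta u)\longrightarrow\frac2{\beta\pi^2}\int_0^\infty k\,e^{-\pi k\rho_0\delta u^2/\gamma}\,\tilde a(k)\,\tilde b(k)\,dk, \tag{22}
$$

*and for every $\omega\ne0$,*

$$
C_A(\omega)\longrightarrow\frac2{\beta\pi^2}\Big(\frac\gamma{\rho_0}\Big)^{1/2}\int_0^\infty\sqrt k\;\tilde a(k)^2\exp\Big(-\frac{\gamma\omega^2}{4\pi\rho_0k}\Big)\,dk. \tag{23}
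$$

No relation between the two limits is assumed. In particular, the theorem covers the order used in Ref. [3], where $N\to\infty$ is taken first. Some restriction on $a$ is unavoidable, since for a step function the integral in (22) diverges at $\delta u=0$.

In Ref. [3] the power spectrum is the Fourier transform of the limiting correlator. By Fubini's theorem, that transform equals the right side of (23) for all $\omega$, including zero, whenever $\int\sqrt k\,\tilde a^2\,dk<\infty$. The arXiv text of Ref. [3] prints $1/\sqrt k$ in place of $\sqrt k$. This is a misprint: both the correlator and the conductance spectrum given there agree with (23).

For the conductance $g=\sum_iT_i$ we have $\tilde a=\frac\pi2e^{-k}$. With $\mathcal E_c^2=2\gamma/\pi\rho_0$, the limits (22) and (23) become

$$
F(\delta u)=\frac1{8\beta}\Big(1+\frac{\delta u^2}{\mathcal E_c^2}\Big)^{-2},\qquad
C_g(\omega)=\frac{\pi\mathcal E_c}{16\beta}\,\big(1+|\omega|\mathcal E_c\big)\,e^{-|\omega|\mathcal E_c}. \tag{24}
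$$

## VI. SUMMARY AND CONCLUSIONS

We have proved both main formulas of Macêdo's model. For $\beta=2$ and $\alpha>-1$, the hard-edge two-point function follows from the expansion (7) and the series for the Laguerre polynomials.

For all $\beta>0$, $\alpha>-2/\beta$ and admissible test functions, the hydrodynamic correlator follows from the variance bound (11) and the identity (13), as the density and the spectral width diverge. The argument also explains the Lorentzian-squared law. The limiting covariance of $G_x$ and $G_z$ is $2/[\beta(x+z)^2]$, the conductance is $G_1/2$, and the perturbation shifts $x$ by $t$.

These are statements about the model (1). Whether that model, with $\tau=\delta u^2$, describes a given physical cavity is a separate question that we have not addressed.
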